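\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbf E}
\newcommand{\V}{\mathbf V}
\newcommand{\R}{\mathbf R}
\newcommand{\e}{\mathrm e}
\newcommand{\cL}{\mathcal L}
\newcommand{\HE}{\widehat\rho^{\,\mathrm{HE}}_{K,T}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{An elementary proof of the variance formula\\ for the half-Einstein estimator}
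\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform variance bound and the asymptotic variance formula obtained by Pavliotis, Spacek, Stoltz and Vaes for the half-Einstein estimator of transport coefficients. The proof consists of one covariance estimate followed by dominated convergence, and uses no stochastic calculus. It needs no hypothesis on the solutions to the Poisson equations and no regularity of the weight function. The same computation shows that, outside a degenerate case, the variance diverges whenever the formula predicts an infinite limit. Those authors proved this for a restricted class of weights and left the general case open.
\end{abstract}

\section{Introduction}
This paper concerns the central result in the analysis of fluctuation formulas by Pavliotis, Spacek, Stoltz and Vaes, namely~\cite[Proposition~2.6]{PSSV}. It gives the longtime limit of the variance of the estimator~\eqref{eq:HE} below.

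\paragraph{Mathematical framework and objective.}
Let $(X_t)_{t\geq0}$ be a stationary, jointly measurable Markov process with marginal law~$\mu$, and let $P_t=\e^{t\cL}$ be its semigroup on~$L^2(\mu)$. In~\cite{PSSV} the process solves $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ with $X_0\sim\mu$, but this structure plays no role here. We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the scalar product and norm of~$L^2(\mu)$.

For real-valued $f,g$ with mean zero, the transport coefficient $\rho=\ip{f,-\cL^{-1}g}$ can be approximated from $K$ independent copies $X^1,\dots,X^K$ of the process and a weight~$w$ by
\begin{equation}
\tag{HE}\label{eq:HE}
\HE=\frac1{TK}\sum_{j=1}^K\int_0^T\!\!\int_0^t w\Bigl(\frac{t-s}T\Bigr)f(X^j_s)\,g(X^j_t)\,ds\,dt.
\end{equation}
The result to be proved is that the variance $\V(\HE)$ is bounded for $T\geq1$, and that
\begin{equation}
\label{eq:limit}
\lim_{T\to+\infty}\V\bigl(\HE\bigr)=\frac{4\zeta_w}{K}\ip{f,-\cL^{-1}f}\ip{g,-\cL^{-1}g},
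\qquad \zeta_w=\int_0^1(1-v)\,w(v)^2\,dv.
\end{equation}
The hypotheses of~\cite[Proposition~2.6]{PSSV} are:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the semigroup converges exponentially in $L^2(\mu)$ (Assumption~\ref{as:decay} below), and $f,g\in L^4(\mu)$;
\item $w\in C^2[0,1]$ and $w(0)=1$;
\item $F=-\cL^{-1}f$, $G=-\cL^{-1}g$, $\abs{\sigma^{\mathsf T}\nabla F}^2$ and $\abs{\sigma^{\mathsf T}\nabla G}^2$ all belong to $L^4(\mu)$.
\end{enumerate}

\paragraph{Earlier work.}
Such estimators are surveyed in~\cite{review}. Their fluctuations have been studied in two ways.
\begin{itemize}[leftmargin=*]
\item \emph{Martingale approximation.} The proof in~\cite{PSSV} applies It\^o's formula repeatedly to split~\eqref{eq:HE} into an ergodic average, an iterated stochastic integral and six remainders. These are estimated one at a time, several of them with the Burkholder--Davis--Gundy inequality. A separate fourth moment bound and a density argument then relax~(ii), while keeping~(iii); see~\cite[Lemma~A.1 and Corollary~A.3]{PSSV}. For Markov chains, a decomposition of this type is due to Atchad\'e and Cattaneo~\cite{AC}.

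\item \emph{Moment expansions.} In time series analysis, the variance of a lag-window estimator is written as the sum of two Gaussian pairings and a fourth cumulant term, which are treated separately. This goes back to Bartlett~\cite{Bartlett} and Parzen~\cite{Parzen}. Neave~\cite{Neave} obtained the asymptotic variance for windows proportional to the sample size, as in~\eqref{eq:HE}. In this approach, integrability of the cumulant is a hypothesis, which has to be checked for the process at hand.
\end{itemize}

\paragraph{Using the order of the times.}
Our proof is a shortcut through the second approach. The estimator only involves products $f(X_s)g(X_t)$ with $s\leq t$, so each product comes with an interval~$[s,t]$. If two such intervals are disjoint, one product precedes the other. If they meet, both factors~$f$ precede both factors~$g$. In either case it is enough to decorrelate the first two times from the last two. This gives a single inequality, which supplies both the dominating function and the pointwise limit in the integral expressing the variance.

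The tools behind this inequality are known. The representation of a fourth moment through $P_t$ and its adjoint appears in the proof of~\cite[Lemma~A.1]{PSSV}, where decay across the middle time gap is not used and only an upper bound results. Centering at the middle gap is a standard step in fourth moment estimates; see for instance~\cite[Section~3]{Durieu}. Decay of the semigroup in $L^4(\mu)$ is usually obtained by interpolation. We derive it in one line by applying the $L^2(\mu)$ estimate to a square, an idea used under a Poincar\'e inequality by Cattiaux, Guillin and Roberto~\cite{CGR}. No result from these works is used without proof.

\paragraph{Our contributions.}
\begin{itemize}[leftmargin=*]
\item We prove~\cite[Proposition~2.6]{PSSV} from the Markov property, the inequalities of Jensen and H\"older, and dominated convergence.
\item We remove~(iii), replace~(ii) by $\zeta_w<+\infty$, and make the uniform bound explicit. The only extra tool, needed when $w$ is not continuous on $[0,1]$, is continuity of translations in~$L^2(\R^2)$.
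\item We show that~\eqref{eq:limit} remains true when its right-hand side is $+\infty$, which answers a question raised in~\cite[Appendix~A]{PSSV}.
\end{itemize}

\paragraph{Plan of the paper.}
Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:ext} records consequences for related estimators, and Appendix~\ref{app:infinite} treats the case $\zeta_w=+\infty$.

\section{Variance of the half-Einstein estimator}
\label{sec:main}
We establish the covariance estimate in Subsection~\ref{sub:cov} and integrate it in Subsection~\ref{sub:var}. Let $L^p_0(\mu)$ be the subspace of functions with mean zero in $L^p(\mu)$, let $\norm{\cdot}_4$ be the norm of~$L^4(\mu)$, and set $\Pi\varphi=\varphi-\int\varphi\,d\mu$. The only hypothesis on the dynamics is~\cite[Assumption~1]{PSSV}, in which we may take~$L\geq1$.

\begin{assumption}[Exponential decay in $L^2_0(\mu)$]
\label{as:decay}
For some $L\geq1$ and $\lambda>0$,
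\begin{equation}
\label{eq:decay}
\forall t\geq0,\quad\forall\varphi\in L^2_0(\mu),\qquad \norm{P_t\varphi}\leq L\e^{-\lambda t}\norm{\varphi}.
\end{equation}
\end{assumption}

Under this assumption, $-\cL^{-1}=\int_0^{+\infty}P_t\,dt$ on $L^2_0(\mu)$. The autocovariance of $\varphi\in L^2_0(\mu)$ and its integral are therefore
\begin{equation}
\label{eq:auto}
c_\varphi(a)=\ip{\varphi,P_{\abs{a}}\varphi},\qquad \int_\R c_\varphi(a)\,da=2\ip{\varphi,-\cL^{-1}\varphi}.
\end{equation}
By stationarity, the semigroup and its $L^2(\mu)$-adjoint are both given by conditional expectations:
\[
(P_t\varphi)(X_s)=\E[\varphi(X_{s+t})\mid X_s],\qquad (P_t^*\varphi)(X_{s+t})=\E[\varphi(X_s)\mid X_{s+t}].
\]
Hence both preserve constants and means, satisfy Jensen's inequality, and are contractions of~$L^4(\mu)$. By duality, \eqref{eq:decay} also holds for~$P_t^*$.

\subsection{Covariance of two lagged products}
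\label{sub:cov}

\begin{lemma}[Covariance estimate]
\label{lem:cov}
Under Assumption~\ref{as:decay}, let $f,g\in L^4_0(\mu)$ with $\norm{f}_4,\norm{g}_4\leq1$. For $0\leq s\leq t$ and $0\leq s'\leq t'$, set
\[
R=\cov\bigl(f(X_s)g(X_t),\,f(X_{s'})g(X_{t'})\bigr)-c_f(s'-s)\,c_g(t'-t).
\]
Then, with $\ell=(t-s)+(t'-s')$ and $\delta=\abs{s'-s}+\abs{t'-t}$,
\begin{equation}
\label{eq:cov}
\abs{R}\leq3L^3\,\e^{-\lambda\max(\ell,\delta)/3}.
\end{equation}
\end{lemma}

Decay in $\delta$ will provide domination, and decay in $\ell$ will provide convergence. The form of the bound is natural: for the Ornstein--Uhlenbeck process with covariance $\e^{-\abs{t-s}}$ and $f(x)=g(x)=x$, Isserlis' formula gives exactly $R=\e^{-\max(\ell,\delta)}$.

\begin{proof}
\emph{Decay in $L^4(\mu)$.} Let $h\in\{f,g\}$, $r\geq0$ and $\varphi=P_rh$. Jensen's inequality, the decomposition $\varphi^2=\norm{\varphi}^2+\Pi(\varphi^2)$ and~\eqref{eq:decay} give
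\[
\norm{P_{3r}h}_4^2=\norm{(P_{2r}\varphi)^2}\leq\norm{P_{2r}(\varphi^2)}\leq\norm{\varphi}^2+L\e^{-2\lambda r}\norm{\varphi}_4^2\leq2L^2\e^{-2\lambda r}.
\]
The same computation applies to the adjoint, so
\begin{equation}
\label{eq:L4}
\forall r\geq0,\qquad \max\bigl(\norm{P_rh}_4,\norm{P_r^*h}_4\bigr)\leq\sqrt2\,L\,\e^{-\lambda r/3}.
\end{equation}

\emph{Four ordered times.} Let $0\leq t_1\leq t_2\leq t_3\leq t_4$ and $Y_i=h_i(X_{t_i})$ with $h_i\in\{f,g\}$. Set $A=h_2\,P^*_{t_2-t_1}h_1$ and $B=h_3\,P_{t_4-t_3}h_4$. Then $\E[Y_1Y_2\mid X_{t_2}]=A(X_{t_2})$, while the Markov property at times $t_3$ and $t_2$ gives
\[
\E\bigl[Y_3Y_4\bigm|(X_r)_{r\leq t_2}\bigr]-\E[Y_3Y_4]=(P_{t_3-t_2}\Pi B)(X_{t_2}).
\]
Thus $\cov(Y_1Y_2,Y_3Y_4)=\ip{A,P_{t_3-t_2}\Pi B}$. Bounding $\norm{A}$ and $\norm{B}$ by H\"older's inequality and~\eqref{eq:L4}, we obtain
\begin{equation}
\label{eq:pairs}
\abs{\cov(Y_1Y_2,Y_3Y_4)}\leq L\e^{-\lambda(t_3-t_2)}\norm{A}\norm{B}\leq2L^3\,\e^{-\lambda(t_3+t_4-t_1-t_2)/3},
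\end{equation}
since $t_3+t_4-t_1-t_2=(t_2-t_1)+2(t_3-t_2)+(t_4-t_3)$.

\emph{The two configurations.} We have $\ell-\delta=2\bigl(\min(t,t')-\max(s,s')\bigr)$, so $\ell\geq\delta$ exactly when the intervals $[s,t]$ and $[s',t']$ meet.
\begin{itemize}[leftmargin=*]
\item If $\ell<\delta$, we may assume by symmetry that $s\leq t<s'\leq t'$. Then $s'+t'-s-t=\delta$. Applying~\eqref{eq:pairs} to the first term of~$R$ and~\eqref{eq:decay} to the second gives $\abs{R}\leq2L^3\e^{-\lambda\delta/3}+L^2\e^{-\lambda\delta}$.

\item If $\ell\geq\delta$, then $s,s'$ are the first two times and $t,t'$ the last two, with $t+t'-s-s'=\ell$. Expanding the covariances shows that
\[
R=\cov\bigl(f(X_s)f(X_{s'}),\,g(X_t)g(X_{t'})\bigr)-\ip{f,P_{t-s}g}\ip{f,P_{t'-s'}g}.
\]
The same two estimates now give $\abs{R}\leq2L^3\e^{-\lambda\ell/3}+L^2\e^{-\lambda\ell}$.
\end{itemize}
In both cases~\eqref{eq:cov} follows.
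\end{proof}

\subsection{Uniform bound and asymptotic variance}
\label{sub:var}

\begin{theorem}[Variance of the half-Einstein estimator]
\label{thm:main}
Under Assumption~\ref{as:decay}, let $f,g\in L^4_0(\mu)$, and let $w\colon[0,1]\to\R$ be measurable with $\zeta_w<+\infty$. Then
\begin{equation}
\label{eq:uniform}
\forall T>0,\qquad\V\bigl(\HE\bigr)\leq\frac{144L^3\zeta_w}{K\lambda^2}\norm{f}_4^2\norm{g}_4^2,
\end{equation}
and the limit~\eqref{eq:limit} holds.
\end{theorem}

This statement contains both Proposition~2.6 and Corollary~A.3 of~\cite{PSSV}. The condition $w(0)=1$ matters only for the bias.

\begin{proof}
By independence and homogeneity, we may assume that $K=1$ and $\norm{f}_4=\norm{g}_4=1$. Let $\Delta=\{(x,y):0\leq x\leq y\leq1\}$, and define
\[
k(x,y)=w(y-x)\quad\text{for }(x,y)\in\Delta,\qquad Z(s,t)=f(X_s)g(X_t)\quad\text{for }0\leq s\leq t,
\]
both extended by zero to~$\R^2$. Then $\int_{\R^2}k^2=\zeta_w$, and the estimator equals $\widehat\rho_T=T\int_{\R^2}k(z)Z(Tz)\,dz$. Fubini's theorem applies to its variance, because $k$ is integrable and $\E[Z(s,t)^2]\leq1$. Writing the second integration variable as $z+u/T$, we find
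\begin{equation}
\label{eq:var}
\V(\widehat\rho_T)=\int_{\R^2}\!\int_{\R^2}k(z)\,k\Bigl(z+\frac uT\Bigr)D_T(z,u)\,dz\,du,
\qquad D_T(z,u)=\cov\bigl(Z(Tz),Z(Tz+u)\bigr).
\end{equation}
For $z=(x,y)$ in the interior of~$\Delta$ and $u=(u_1,u_2)\in\R^2$, Lemma~\ref{lem:cov} yields
\begin{equation}
\label{eq:DCT}
\abs{D_T(z,u)}\leq m(u):=4L^3\e^{-\lambda(\abs{u_1}+\abs{u_2})/3},
\qquad D_T(z,u)\xrightarrow[T\to+\infty]{}c_f(u_1)\,c_g(u_2).
\end{equation}
Indeed, $D_T(z,u)$ vanishes unless $Tz+u$ lies in the cone $\{0\leq s\leq t\}$. When it does, which is the case for all large~$T$, the lemma applies with $\delta=\abs{u_1}+\abs{u_2}$ and $\ell\geq T(y-x)$.

The Cauchy--Schwarz inequality in~$z$ bounds~\eqref{eq:var} by $\zeta_w\int_{\R^2}m=144L^3\zeta_w/\lambda^2$, which is~\eqref{eq:uniform}. If $w$ is continuous on $[0,1]$, the integrand in~\eqref{eq:var} is dominated by $(\sup w^2)\mathbf 1_\Delta(z)\,m(u)$, so
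\begin{equation}
\label{eq:end}
\V(\widehat\rho_T)\xrightarrow[T\to+\infty]{}\int_{\R^2}k(z)^2\,dz\int_\R c_f(u_1)\,du_1\int_\R c_g(u_2)\,du_2.
\end{equation}
By~\eqref{eq:auto} this is~\eqref{eq:limit}, and~\cite[Proposition~2.6]{PSSV} is proved.

For a general weight, first replace $k(z+u/T)$ by $k(z)$ in~\eqref{eq:var}. The error is at most
\[
\sqrt{\zeta_w}\int_{\R^2}m(u)\,\norm{k(\cdot+u/T)-k}_{L^2(\R^2)}\,du.
\]
This tends to~$0$, because the norm is bounded by $2\sqrt{\zeta_w}$ and tends to~$0$ for each~$u$ by continuity of translations. The new integrand is dominated by $k(z)^2m(u)$, so~\eqref{eq:end} again follows from~\eqref{eq:DCT}.
\end{proof}

\section{Extensions and perspectives}
\label{sec:ext}

\paragraph{Control variates.}
The improved half-Einstein estimators of~\cite[Section~3]{PSSV} are obtained from~\eqref{eq:HE} by substituting $f+\cL^*\psi_f^*$ for~$f$, or $g+\cL\psi_g$ for~$g$, or both, where $\psi_f^*$ and $\psi_g$ approximately solve Poisson equations. By Theorem~\ref{thm:main}, the variance formulas in~\cite[Corollaries~3.2, 3.4 and~3.6]{PSSV} hold as soon as the two functions entering the estimator belong to~$L^4_0(\mu)$. In particular, the conditions imposed there on $\cL^{-1}\cL^*\psi_f^*$ and its gradient can be dropped.

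\paragraph{Green--Kubo estimator.}
Let $f,g\in L^4_0(\mu)$ and take $s=s'=0$ in Lemma~\ref{lem:cov}. Then $\ell=t+t'$, so $R$ is integrable over $(t,t')\in\R_+^2$, and
\[
\V\biggl(\int_0^Tf(X_0)g(X_t)\,dt\biggr)=\norm{f}^2\int_{-T}^T(T-\abs{a})\,c_g(a)\,da+\mathrm O(1)=2T\norm{f}^2\ip{g,-\cL^{-1}g}+\mathrm O(1).
\]
This is the formula of~\cite[Proposition~2.3]{PSSV}, with a bounded remainder. That proposition also allows $g\in L^2_0(\mu)\setminus L^4(\mu)$ under conditions on~$G$, a case which the present argument does not cover.

\appendix
\section{Weights with infinite asymptotic variance}
\label{app:infinite}
The integral~\eqref{eq:HE} defines a square-integrable random variable whenever $f,g\in L^4(\mu)$ and
\begin{equation}
\label{eq:L1}
\int_0^1(1-v)\abs{w(v)}\,dv<+\infty,
\end{equation}
that is, whenever the kernel $k$ of Subsection~\ref{sub:var} is integrable. Nothing more is required of the weight for the variance to diverge when $\zeta_w=+\infty$.

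\begin{proposition}[Divergence of the variance]
\label{prop:infinite}
Under Assumption~\ref{as:decay}, let $f,g\in L^4_0(\mu)$ be such that $S:=4\ip{f,-\cL^{-1}f}\ip{g,-\cL^{-1}g}>0$. If $w$ satisfies~\eqref{eq:L1} and $\zeta_w=+\infty$, then $\V(\HE)\to+\infty$ as $T\to+\infty$.
\end{proposition}

In~\cite[Corollary~A.4]{PSSV}, the weight is in addition nonnegative and continuous at~$0$, with $(1-v)w(v)$ essentially bounded. The condition $S>0$ only excludes the case where the right-hand side of~\eqref{eq:limit} is the indeterminate form $0\cdot\infty$.

\begin{proof}
We keep the normalization and notation of the proof of Theorem~\ref{thm:main}. Let $w_n=w\mathbf 1_{\{\abs{w}\leq n\}}$, with associated kernel $k_n$ and estimator~$\widehat\rho_{T,n}$. As in~\eqref{eq:var},
\[
\cov(\widehat\rho_{T,n},\widehat\rho_T)=\int_{\R^2}\!\int_{\R^2}k_n(z)\,k\Bigl(z+\frac uT\Bigr)D_T(z,u)\,dz\,du.
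\]
Replacing $k(z+u/T)$ by $k(z)$ changes this by at most $n\int_{\R^2}m(u)\norm{k(\cdot+u/T)-k}_{L^1(\R^2)}\,du$, which tends to~$0$ by continuity of translations in~$L^1(\R^2)$ and dominated convergence. Since $k_nk=k_n^2$, it follows from~\eqref{eq:DCT} that $\cov(\widehat\rho_{T,n},\widehat\rho_T)\to S\zeta_{w_n}$. By Theorem~\ref{thm:main}, $\V(\widehat\rho_{T,n})$ has the same limit. Expanding $\V(\widehat\rho_T-\widehat\rho_{T,n})\geq0$ now gives
\[
\V(\widehat\rho_T)\geq2\cov(\widehat\rho_{T,n},\widehat\rho_T)-\V(\widehat\rho_{T,n})\xrightarrow[T\to+\infty]{}S\zeta_{w_n}.
\]
Finally, $\zeta_{w_n}\to+\infty$ as $n\to+\infty$ by monotone convergence.
\end{proof}

\end{document}
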